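# Guarded Fair Constraint Optimization: A Short Proof of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greco and Scarcello [2013] state that LEXMAX-MIN solutions of guarded CSP instances are computable in polynomial time, provided that a guarded acyclic decomposition is given or that one of bounded hypertree width exists. A short proof of both statements is presented. It rests on one operation, which merges lists of complete solutions and keeps one solution for each assignment to a separator. In the bounded-width case the guarded decomposition is never computed, so normal forms and weighted decompositions are not needed. The result then extends to guarded decompositions of bounded generalized hypertree width.

## 1 Introduction

In fair constraint optimization, every solution of a CSP instance is rated by several valuation functions. A LEXMAX-MIN solution makes the worst rating as high as possible, then the second worst, and so on. Greco and Scarcello [2013], hereinafter GS, show that computing one is NP-hard already on acyclic instances. Their main result restores tractability by means of *guards*, which are sets of variables that cut the domain of one function off from the domains of the others.

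Once a guard is assigned, its function can be optimized without affecting the other functions. The difficulty is that doing so may change the assignment to another guard.

**Example 1.1.** An item can go to at most one of two agents. Let $X_i\in\{0,1\}$ record whether agent $i$ gets it, and let this be her rating. Then $\{X_2\}$ is a guard for the first agent and $\{X_1\}$ is a guard for the second. Given $X_2=0$, the first agent can reach rating 1. Given $X_1=0$, so can the second. The two guard assignments are compatible, yet no solution gives both agents rating 1. ◁

The only earlier proof we know is the one sketched in GS. On top of single-function optimization, it has three stages: a dynamic program for unary functions (their Theorem 4.1), a reduction from guarded to unary functions (Theorem 4.6), and a search for a guarded decomposition through weighted hypertree decompositions in normal form (Theorem 4.9, based on [Scarcello *et al.*, 2007]). Together these yield their Corollary 4.10. The reduction, as sketched, does not handle the interference just described (see Example 4.5). This paper takes a more direct route. In particular,

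► We maintain, for suitable sets of functions, short lists of complete solutions. One merging step builds such lists for larger sets. Every rating it compares belongs to an actual solution, so ratings that cannot be achieved together are never combined.

► Running this step along a given guarded decomposition proves Theorem 4.6 of GS, for every decomposition method (Theorem 4.2).

► Running it greedily until nothing changes proves their Corollary 4.10. It suffices that a guarded decomposition of fixed generalized hypertree width exists (Theorem 4.4).

Several ingredients are borrowed. Lemma 3.1 is the classical algorithm for acyclic instances [Yannakakis, 1981; Gottlob *et al.*, 2009], and the swaps in Section 2 are multivalued dependencies [Fagin, 1977]. Pruning tables to a few representatives is a standard device (see, e.g., [Fomin *et al.*, 2016]). The idea of growing one set per separator comes from the branch-width test of Oum and Seymour [2007]. Chen and Dalmau [2005] solve plain CSPs without computing a decomposition. Gottlob *et al.* [2018] do so for one objective function, in fixed-parameter time with respect to the size of its expression.

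## 2 Formal Framework

**Instances.** A CSP instance $(\Phi,\mathrm{DB})$ consists of a conjunction $\Phi$ of atoms and a database DB listing the tuples allowed for each of them. A *solution* is an assignment to the variables of $\Phi$ that satisfies every atom. Two instances are *equivalent* if they have the same variables and the same solutions.

A *valuation function* has the form
$$\mathcal F(\theta)=\bigoplus_{X\in\mathrm{dom}(\mathcal F)}w(X,\theta(X)),$$
where $\mathrm{dom}(\mathcal F)$ is a set of variables and the real weights $w$ are listed in the input. The operator $\oplus$, which may depend on $\mathcal F$, is commutative and associative, has an identity, and distributes over max. As in GS, aggregating and comparing weights is assumed to take polynomial time.

Let $L$ be a set of valuation functions. For $A\subseteq L$, let $\mathrm{dom}(A)$ be the union of the domains of its members, and let $A(\theta)$ list their values at $\theta$ in non-decreasing order. Given $(\Phi,\mathrm{DB},L)$, the problem LEXMAX-MIN-CSP asks for a solution $\theta$, if there is one, with $L(\theta)$ lexicographically largest. No bound is imposed on $|L|$ or on the domains.

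**Decompositions.** The hyperedges of $\mathcal H(\Phi)$ are the variable sets of the atoms. A *tree decomposition* is a tree with a *bag* $\chi(t)$ of variables at each node $t$, such that every hyperedge lies in a bag and the nodes containing any given variable form a subtree. It is a *join tree* if its bags are exactly the hyperedges, with repetitions allowed. An instance is *acyclic* if it has a join tree, and one can then be found in polynomial time [Tarjan and Yannakakis, 1984].

In a rooted tree decomposition, let $V_t$ be the union of the bags in the subtree at $t$. Every bag outside this subtree is disjoint from $V_t\setminus\chi(t)$.

**Guards.** For a set $W$ of variables, join two variables outside $W$ if they share a hyperedge of $\mathcal H(\Phi)$. The connected components of this graph are the *$[W]$-components*.

**Definition 2.1.** A set $W$ *separates* $A\subseteq L$ if no $[W]$-component meets both $\mathrm{dom}(A)$ and $\mathrm{dom}(L\setminus A)$. It is a *guard* for $\mathcal F$ if it separates $\{\mathcal F\}$. □

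Note that every superset of a guard is a guard.

**Definition 2.2.** A *guarded decomposition* of $(\Phi,\mathrm{DB},L)$ is an acyclic instance equivalent to $(\Phi,\mathrm{DB})$ whose hyperedges include a guard for each $\mathcal F\in L$.

The instance $(\Phi,\mathrm{DB},L)$ is *$k$-guarded* if $\mathcal H(\Phi)$ has a tree decomposition whose bags include a guard for each $\mathcal F\in L$, and in which every bag is covered by at most $k$ hyperedges. □

The first notion is the $[\Psi,L]$-decomposition of GS, for an arbitrary method $\Psi$. As for the second, instances guarded via hypertree decompositions of width $k$ (their $\Psi_{hw\text{-}k}$) are $k$-guarded. Those guarded via tree decompositions of width $k$ (their $\Psi_{tw\text{-}k}$) are $(k+1)$-guarded.

**Swaps.** Let $\alpha$ and $\beta$ be solutions that agree on $W$. The assignment equal to $\alpha$ on a set $Z$ and to $\beta$ elsewhere is a solution in each of these cases:

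- **(S1)** $Z$ is a union of $[W]$-components.
- **(S2)** $W=\chi(t)$ and $Z=V_t$, for a node $t$ in a rooted join tree of an equivalent instance.

Indeed, on each atom of the relevant formula, this assignment coincides with $\alpha$ or with $\beta$.

**Breaking Ties.** Fix linear orders on the variables and on the constants. Say that $\alpha$ is *$A$-better* than $\beta$ if $A(\alpha)$ is lexicographically larger than $A(\beta)$, or if these vectors are equal and $\alpha$ has the smaller constant at the first variable of $\mathrm{dom}(A)$ where $\alpha$ and $\beta$ differ. This linearly orders the assignments to $\mathrm{dom}(A)$. It inherits a familiar property of the LEXMAX-MIN order.

**Fact 2.3.** *If $\alpha$ is $A$-better than $\beta$ and they agree on $\mathrm{dom}(L\setminus A)$, then $\alpha$ is $L$-better than $\beta$.*

*Proof.* To compare two sorted vectors of equal length, take the least number whose multiplicities in them differ. The vector with fewer copies of it is the larger. Inserting the same entries in both vectors therefore preserves the comparison. Ties are also broken in the same way, since every difference between $\alpha$ and $\beta$ on $\mathrm{dom}(L)$ lies in $\mathrm{dom}(A)$. □

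## 3 Shortlists over Acyclic Instances

Throughout this section, an acyclic instance equivalent to $(\Phi,\mathrm{DB})$ is part of the input. The *tuples* of a node $t$ in its join tree are the assignments to $\chi(t)$ that satisfy all atoms with variable set $\chi(t)$.

**Lemma 3.1.** *Given a partial assignment $\sigma$, in polynomial time one can find a solution extending $\sigma$ or report that none exists. Given also $\mathcal F\in L$, one can find an $\{\mathcal F\}$-best such solution.*

*Proof.* Delete the tuples that conflict with $\sigma$. Root the join tree, and charge each variable of $\mathrm{dom}(\mathcal F)$ to one node containing it. Working upwards, delete a tuple $a$ of $t$ if some child has no remaining tuple compatible with $a$. Otherwise set
$$m(t,a)=w_t(a)\oplus\bigoplus_{c\text{ child of }t}\max\{m(c,b)\mid b\text{ remains at }c\text{ and is compatible with }a\},$$
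where $w_t(a)$ aggregates the weights of the variables charged to $t$.

The subtree at a child $c$ shares only variables of $\chi(c)\cap\chi(t)$ with the rest of the tree. So, by induction, $a$ remains exactly when it has an extension satisfying the atoms of the subtree at $t$. By distributivity, $m(t,a)$ is the largest aggregate of the weights charged to that subtree, over all such extensions. Tracing back from the root gives a solution maximizing $\mathcal F$.

To break ties, fix the variables of $\mathrm{dom}(\mathcal F)$ in order, each to the least constant for which the maximum is still attained. If no function is given, omit the weights. □

We may thus assume that solutions exist. For the analysis, fix an $L$-best solution $\theta^*$. It is a LEXMAX-MIN solution.

**Definition 3.2.** A *shortlist* for $A\subseteq L$ is a set of solutions, one of which agrees with $\theta^*$ on $\mathrm{dom}(A)$.

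A *table* for $W$ is a list of assignments to $W$ that includes the restriction of every solution.

A set $W$ *splits* $A$ if, for any solutions $\alpha,\beta$ that agree on $W$, some solution agrees with $\alpha$ on $\mathrm{dom}(A)$ and with $\beta$ on $\mathrm{dom}(L\setminus A)$. □

Our goal is a shortlist for $L$, since an $L$-best member of it solves the problem. Note that if $W$ separates $A$, then $W$ splits $A$: apply (S1) to the union of the $[W]$-components that meet $\mathrm{dom}(A)$.

**Lemma 3.3 (Merging).** *Let $W$ split $A$, and let a table $R$ for $W$ be given. A shortlist for $A$ with at most $|R|$ members can be computed in polynomial time if*

1. *$A$ is a singleton, or*
2. *shortlists are given for at most three sets $B_i\subseteq L$ whose union contains $A$.*

*Proof.* We keep at most one solution for each $a\in R$, using Lemma 3.1.

In case 1, keep an $A$-best solution extending $a$, if there is one.

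In case 2, try every choice of one member $\theta_i$ from each given list. For each choice, look for a solution that extends $a$ and agrees with every $\theta_i$ on $\mathrm{dom}(B_i)$, skipping the choice if these demands conflict. Keep an $A$-best solution among those found for $a$, if any.

Now let $a$ be the restriction of $\theta^*$ to $W$. In case 2, $\theta^*$ meets the demands of some choice, and the solution found for that choice agrees with $\theta^*$ on $\mathrm{dom}(A)$. So in both cases a solution $\alpha$ is kept for $a$, and either $\alpha$ agrees with $\theta^*$ on $\mathrm{dom}(A)$ or it is $A$-better than $\theta^*$.

The latter is impossible. As $W$ splits $A$, some solution agrees with $\alpha$ on $\mathrm{dom}(A)$ and with $\theta^*$ on $\mathrm{dom}(L\setminus A)$. By Fact 2.3, it would be $L$-better than $\theta^*$. □

The bound $|R|$ does not depend on the lists being merged, so lists stay short however often the lemma is applied.

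## 4 Islands of Tractability

Both notions in Definition 2.2 provide a tree whose bags include guards, and we prepare it in the same way. Root it, and for each $\mathcal F\in L$ choose a bag $G_{\mathcal F}$ that is a guard for $\mathcal F$. Below that bag, attach a copy of it as a new leaf, the *leaf of $\mathcal F$*. Then duplicate nodes so that each has at most two children.

Let $L_t$ be the set of functions whose leaves lie in the subtree at $t$. Thus $|L_t|\le1$ at a leaf, $L_t$ is the union of the children's sets at an inner node, and $L_t=L$ at the root. Moreover,
$$G_{\mathcal F}\subseteq V_t\ \text{ if }\mathcal F\in L_t,\qquad G_{\mathcal F}\cap(V_t\setminus\chi(t))=\emptyset\ \text{ if }\mathcal F\notin L_t.\tag{1}$$

### 4.1 When a Decomposition Is Given

A guarded decomposition need only have the same solutions as $(\Phi,\mathrm{DB})$, and its hyperedges need not cover those of $\mathcal H(\Phi)$. We therefore argue with solutions rather than with paths.

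**Lemma 4.1.** *In the prepared join tree of a guarded decomposition, $\chi(t)$ splits $L_t$ for every node $t$.*

*Proof.* Let $P_{\mathcal F}$ be the union of the $[G_{\mathcal F}]$-components that meet $\mathrm{dom}(\mathcal F)$. It contains $\mathrm{dom}(\mathcal F)\setminus G_{\mathcal F}$ and avoids the domains of all other functions.

Let the solutions $\alpha,\beta$ agree on $\chi(t)$. Every assignment below takes each of its values from $\alpha$ or $\beta$, so all of them agree on $\chi(t)$. By (S2), the assignment $\gamma$ equal to $\alpha$ on $V_t$ and to $\beta$ elsewhere is a solution.

Starting from $\gamma$, copy $\alpha$ onto $P_{\mathcal F}$ for each $\mathcal F\in L_t$ in turn. By (1), the current assignment always agrees with $\alpha$ on $G_{\mathcal F}$, so each step is a swap (S1). Call the resulting solution $\alpha'$. In the same way, starting again from $\gamma$, copy $\beta$ onto $P_{\mathcal F}$ for each $\mathcal F\notin L_t$, obtaining a solution $\beta'$. By (S2), the assignment $\delta$ equal to $\beta'$ on $V_t$ and to $\alpha'$ elsewhere is a solution.

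We check that $\delta$ is as required. Let $X\in\mathrm{dom}(\mathcal F)\setminus\chi(t)$.

- Suppose $\mathcal F\in L_t$. If $X\in V_t$, then $\delta(X)=\beta'(X)=\gamma(X)=\alpha(X)$. Otherwise $X\in P_{\mathcal F}$ by (1), and $\delta(X)=\alpha'(X)=\alpha(X)$.
- Suppose $\mathcal F\notin L_t$. If $X\notin V_t$, then $\delta(X)=\alpha'(X)=\gamma(X)=\beta(X)$. Otherwise $X\in P_{\mathcal F}$ by (1), and $\delta(X)=\beta'(X)=\beta(X)$. □

**Theorem 4.2.** *Given $(\Phi,\mathrm{DB},L)$ together with a guarded decomposition,* LEXMAX-MIN-CSP *can be solved in polynomial time.*

*Proof.* Work from the leaves to the root. At each node $t$, the tuples of $t$ form a table for $\chi(t)$, so Lemmas 4.1 and 3.3 give a shortlist for $L_t$ no longer than this table. We use case 1 at the leaf of a function, and case 2 at an inner node. At any other leaf $L_t=\emptyset$, and any one solution is a shortlist. The root yields a shortlist for $L$. □

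### 4.2 When a Decomposition Only Exists

For $k$-guarded instances, the tree decomposes $\mathcal H(\Phi)$ itself. This gives separation, which can be tested without knowing the tree.

**Lemma 4.3.** *In the prepared tree decomposition of a $k$-guarded instance, every $W\supseteq\chi(t)$ separates $L_t$.*

*Proof.* Each hyperedge lies in $V_t$ or avoids $V_t\setminus\chi(t)$. Hence each $[W]$-component $C$ lies in $V_t\setminus\chi(t)$ or avoids $V_t$. Suppose that $C$ meets the domains of $\mathcal F\in L_t$ and of $\mathcal F'\notin L_t$. By (1), $C$ avoids one of $G_{\mathcal F}$ and $G_{\mathcal F'}$, say $G$. Being connected, $C$ lies in a single $[G]$-component. That component meets both domains, which contradicts the choice of $G$ as a guard for one of the two functions. □

To use Section 3, we need an equivalent acyclic instance, which need not contain any guard. For fixed $h$, such an instance is computable in polynomial time whenever $\mathcal H(\Phi)$ has hypertree width at most $h$ [Gottlob *et al.*, 2002]. This suffices for the classes of GS. It also applies to all $k$-guarded instances, because a hypergraph with a tree decomposition whose bags are each covered by at most $k$ hyperedges has hypertree width at most $3k+1$ [Adler *et al.*, 2007].

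**Theorem 4.4.** *For every fixed $k$,* LEXMAX-MIN-CSP *can be solved in polynomial time on $k$-guarded instances, with no decomposition given. In particular, this holds for instances guarded via $\Psi_{hw\text{-}k}$ or $\Psi_{tw\text{-}k}$.*

*Proof.* Let $\mathcal W$ be the family of unions of at most $k$ hyperedges of $\mathcal H(\Phi)$. It has polynomial size, and joining the corresponding atoms gives a table of polynomial size for each $W\in\mathcal W$. Every function $\mathcal F$ has a guard in $\mathcal W$. Find one by trying all members, and compute a shortlist for $\{\mathcal F\}$ by Lemma 3.3.

For each $W\in\mathcal W$, maintain a set $D_W\subseteq L$ separated by $W$, along with a shortlist for it. Initially $D_W=\emptyset$, and its shortlist is any one solution. Call the singletons and the current sets $D_W$ *available*. Apply the following rule for as long as possible:

> Choose $W\in\mathcal W$ and available sets $B,B'$ such that the largest subset $A$ of $D_W\cup B\cup B'$ separated by $W$ differs from $D_W$. Merge the three shortlists into one for $A$ by Lemma 3.3, and set $D_W:=A$.

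To compute $A$, link two functions when their domains meet a common $[W]$-component. The sets separated by $W$ are exactly the unions of connected components of this graph on $L$. So $A$ is the union of those components that lie in $D_W\cup B\cup B'$, and it contains $D_W$. Each application thus enlarges some $D_W$, and there are at most $|\mathcal W|\cdot|L|$ applications. No shortlist is longer than the largest table, so the total time is polynomial.

We claim that, when the process stops, every set $L_t$ of the unknown prepared tree is contained in an available set. This is clear at the leaves. At an inner node $t$, induction gives available sets $B,B'$ with $L_t\subseteq B\cup B'$. Take $W\in\mathcal W$ containing $\chi(t)$. By Lemma 4.3, $W$ separates $L_t$. Since the rule does not apply to $W,B,B'$, we have $L_t\subseteq D_W$, which proves the claim.

At the root, the claim says that $L$ is available, so we have a shortlist for $L$. □

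Finally, we show why compatibility has to be tested when lists are merged.

**Example 4.5.** Extend Example 1.1 to $\Phi=r(X_1,X_2)\wedge s(Y_1)\wedge s(Y_2)$, where $r$ allows $(0,0)$, $(0,1)$ and $(1,0)$, and $s$ allows only $0$. Take the four functions $X_1+Y_1$, $Y_1$, $X_2+Y_2$ and $Y_2$. The path with bags $\{Y_1,X_2\}$, $\{X_2,X_1\}$, $\{X_1,Y_2\}$ gives a guarded decomposition. Only its first bag guards the first two functions, and only its last bag guards the other two.

The reduction sketched for Theorem 4.6 in GS replaces each function by the best value attainable given its guard. Here these values are $1-X_2$, $0$, $1-X_1$ and $0$, so the reduced instance has its unique optimum at $X_1=X_2=0$. The true ratings of that solution are $(0,0,0,0)$, whereas both other solutions achieve $(0,0,0,1)$. ◁

## 5 Conclusion

The tractability of guarded LEXMAX-MIN optimization follows from one merging step. The step is run along the guarded decomposition when one is given, and greedily when one of bounded width is only known to exist. This proves Theorem 4.6 and Corollary 4.10 of GS, and extends the latter to bounded generalized hypertree width. The greedy algorithm does not decide whether an instance is guarded, so their recognition result (Theorem 4.9) is neither used nor reproved.
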